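\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\subopt}{{\mathsf{subopt}}}
\newcommand{\gap}{{\mathsf{gap}}}
\newcommand{\primaldual}{{\mathsf{primaldual}}}
\newcommand{\vv}{{\mathbf{v}}}
\newcommand{\xx}{{\mathbf{x}}}
\newcommand{\yy}{{\mathbf{y}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fw}{{\textnormal{\texttt{FW}}}}
\DeclareMathOperator{\argmin}{arg\,min}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A One-Step Proof of Accelerated Convergence Rates for the Frank-Wolfe Algorithm with Adaptive Open-Loop Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
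\maketitle

\begin{abstract}
Wirth, Pe\~na, and Pokutta recently gave accelerated convergence rates for the Frank-Wolfe algorithm (\fw{}) with open-loop step-sizes $\eta_t=\frac{g(t)}{t+g(t)}$ under a strong or a weak growth property. Their argument bounds a cumulative product, traces the iterates back to the last crossing of a threshold, and maximizes over the time of that crossing.

This paper proves their strong growth theorem by a one-step induction with no case distinction. The only tool is a single application of the weighted AM--GM inequality, which also yields their weak growth theorem. Both bounds come out sharper, with a constant in place of the factor $g(t-1)$. For log-adaptive step-sizes under strong $(M,r)$-growth, the rate improves from $\cO((\log^2(t)/t)^{1/(1-r)})$ to $\cO((\log(t)/t)^{1/(1-r)})$. The proofs cover the entire stated parameter range, including a part where the cumulative product bound fails.
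\end{abstract}

\section{Introduction}

Let $\cC\subseteq\R^n$ be compact and convex, and let $f$ be convex and differentiable on an open set containing $\cC$. The problem of interest is
\begin{equation}\label{eq.opt}\tag{OPT}
    \min_{\xx\in\cC}f(\xx).
\end{equation}
Starting from $\xx^{(0)}\in\cC$, the \emph{Frank-Wolfe algorithm} (\fw{}) \cite{frank1956,levitin1966} approaches \eqref{eq.opt} through the updates
\begin{equation}\label{eq.fw}\tag{FW}
    \vv^{(t)}\in\argmin_{\vv\in\cC}\langle\nabla f(\xx^{(t)}),\vv\rangle,
    \qquad
    \xx^{(t+1)}=\xx^{(t)}+\eta_t(\vv^{(t)}-\xx^{(t)})
\end{equation}
for $t\in\N=\{0,1,\dots\}$. The step-sizes $\eta_t\in[0,1]$ are called \emph{open-loop} if they are fixed in advance \cite{dunn1978}. For smooth $f$, the classical choice $\eta_t=\frac{2}{t+2}$ gives the rate $\cO(t^{-1})$ \cite{jaggi2013}.

Faster rates for $\eta_t=\frac{\ell}{t+\ell}$ were obtained in several settings by Wirth, Kerdreux, and Pokutta \cite{wkp}. Wirth, Pe\~na, and Pokutta \cite{wpp-fixed} sharpened them and made them affine-invariant, using growth properties that originate with Pe\~na \cite{pena2023}. In \cite{wpp}, the same three authors passed to the \emph{adaptive open-loop step-sizes}
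\begin{equation}\label{eq.step}
    \eta_t=\frac{g(t)}{t+g(t)}
\end{equation}
under two assumptions:
\begin{enumerate}
    \item[A1.] $2\le g(t)\le g(t+1)$ for all $t\in\N$.
    \item[A2.] $\eta_{t+1}\le\eta_t$ for all $t\in\N$, that is, $t/g(t)$ is non-decreasing.
\end{enumerate}
Their main result, \cite[Theorem~3.2]{wpp}, treats strong growth, and its companion, \cite[Theorem~4.1]{wpp}, treats weak growth. The leading example is the \emph{log-adaptive} choice $g(t)=2+\log(t+1)$, for which Table~\ref{table:results} lists the rates.

\begin{table}[t]
    \centering
    \begin{tabular}{@{}lccl@{}}
        \toprule
        Growth setting & Rate in \cite{wpp} & Rate proved here & This paper\\
        \midrule
        Strong $(M,1)$ & $\cO(t^{-k})$ for every $k$ & $\cO(t^{-k})$ for every $k$ & Remark~\ref{rem:one}\\[2pt]
        Strong $(M,r)$ & $\cO\big((\log t)^{p}(\tfrac{\log t}{t})^{p}\big)$ & $\cO\big((\tfrac{\log t}{t})^{p}\big)$ & Theorem~\ref{thm:strong}\\[2pt]
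        Weak $(M,r)$ & $\cO\big((\log t)^{p}(\tfrac{\log t}{t})^{\min\{p,2\}}\big)$ & $\cO\big((\tfrac{\log t}{t})^{\min\{p,2\}}\big)$ & Theorem~\ref{thm:weak}\\
        \bottomrule
    \end{tabular}
    \caption{Rates of \fw{} with log-adaptive step-sizes, where $r\in[0,1[$ and $p=\frac{1}{1-r}$. The first two rows bound $\primaldual_t$. The last row bounds $\subopt_t$ and also assumes strong $(M,0)$-growth.}
    \label{table:results}
\end{table}

The purpose of this paper is to give short proofs of these two theorems. The contributions are the following.
\begin{enumerate}
    \item \textbf{A simpler proof:} We verify the claimed bound directly from one iteration to the next. All that is needed about the step-sizes is one inequality between $\eta_{t-1}$ and $\eta_t$ (Lemma~\ref{lem:step}).
    \item \textbf{Sharper bounds:} The bounds of \cite{wpp} hold from an arbitrary iteration $S$ onward and contain the factor $g(t-1)$. Under the same hypotheses, we obtain them with $g(S)$ instead.
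    \item \textbf{The full parameter range:} The theorems of \cite{wpp} are stated for all $\epsilon\in\,]0,g(S)[$, but the lemma on which they rest can fail when $\epsilon>g(S)-1$ (Remark~\ref{rem:product}). Our proofs show that the theorems hold there too.
\end{enumerate}

Section~\ref{sec.blueprint} fixes notation and compares the two proof strategies. Sections~\ref{sec.strong} and~\ref{sec.weak} contain the proofs for strong and weak growth, and Section~\ref{sec.discussion} closes with a brief discussion.

Both standard examples meet the assumptions. This is clear for constant $g\ge2$. For the log-adaptive choice, A1 is clear, and A2 holds because the derivative of $x/(2+\log(x+1))$ has the sign of $2+\log(x+1)-\frac{x}{x+1}$, which is positive for $x\ge0$.

\section{Framework and convergence blueprint}\label{sec.blueprint}

\subsection{Preliminaries}

We keep the notation of \cite{wpp}. For $\xx,\yy\in\cC$, let
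\begin{gather*}
    D_f(\yy,\xx)=f(\yy)-f(\xx)-\langle\nabla f(\xx),\yy-\xx\rangle,\\
    \gap(\xx)=\max_{\vv\in\cC}\langle\nabla f(\xx),\xx-\vv\rangle,
    \qquad
    \subopt(\xx)=f(\xx)-\min_{\cC}f.
\end{gather*}
Given $M>0$ and $r\in[0,1]$, consider the inequalities
\begin{align}
    D_f(\xx+\eta(\vv-\xx),\xx)&\le\frac{M\eta^2}{2}\gap(\xx)^r,\label{eq.strong_gp}\\
    D_f(\xx+\eta(\vv-\xx),\xx)\cdot\subopt(\xx)^{1-r}&\le\frac{M\eta^2}{2}\gap(\xx),\label{eq.weak_gp}
\end{align}
with the convention $0^0=1$. The pair $(\cC,f)$ has the \emph{strong $(M,r)$-growth property} if \eqref{eq.strong_gp} holds whenever $\xx\in\cC$, $\vv\in\argmin_{\yy\in\cC}\langle\nabla f(\xx),\yy\rangle$, and $\eta\in[0,1]$. The \emph{weak $(M,r)$-growth property} is defined in the same way from \eqref{eq.weak_gp}.

Along the iterates of \eqref{eq.fw}, write $\gap_t=\gap(\xx^{(t)})$, $\subopt_t=\subopt(\xx^{(t)})$, $D_t=D_f(\xx^{(t+1)},\xx^{(t)})$, and
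\[
    \primaldual_t=f(\xx^{(t)})-\max_{0\le j\le t}\big\{f(\xx^{(j)})-\gap_j\big\}.
\]
The maximum is non-decreasing in $t$, at least $f(\xx^{(t)})-\gap_t$, and, by convexity, at most $\min_\cC f$. Also, $f(\xx^{(t+1)})=f(\xx^{(t)})-\eta_t\gap_t+D_t$ by the definition of $D_t$. Hence both $h_t=\primaldual_t$ and $h_t=\subopt_t$ satisfy the standard relations
\begin{equation}\label{eq.basic}
    0\le h_t\le\gap_t
    \qquad\text{and}\qquad
    h_{t+1}\le h_t-\eta_t\gap_t+D_t.
\end{equation}

\subsection{Blueprint for convergence results}

The only earlier proof of \cite[Theorem~3.2]{wpp} that we know of is the original one, which extends an argument of \cite{wpp-fixed}. It starts from the cumulative product bound \cite[Lemma~3.1]{wpp},
\begin{equation}\label{eq.product}
    \prod_{i=S}^t\left(1-\left(1-\frac{\epsilon}{g(i)}\right)\eta_i\right)\le\left(\frac{\eta_t}{\eta_{S-1}}\right)^{g(S)-\epsilon}.
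\end{equation}
It then splits according to whether $\gap_t$ exceeds a threshold. If it does, the proof goes back to the first index $R$ of the current run of such iterations, applies \eqref{eq.product} from $R$ to $t$, separates $R=S$ from $R>S$, and maximizes over $R$ in two further cases.

We use none of these steps. Let $B_t$ be the bound to be proved, $q=\eta_t/\eta_{t-1}$, and $\theta=\epsilon q/g(S)$. Given $h_t\le B_t$, the whole induction is the chain
\[
    h_{t+1}\le\big(1-(1-\theta)\eta_t\big)B_t\le q^{g(S)-\epsilon}B_t\le B_{t+1}.
\]
The first inequality comes from measuring $D_t$ against $B_t$ itself, so no threshold for $\gap_t$ is needed. Since $B_t$ involves $\eta_{t-1}$ rather than $\eta_t$, this puts the factor $q$ into $\theta$. That factor reduces the second inequality to AM--GM.

The shape of $B_t$, the role of $\epsilon$, and the split into small and large $\subopt_t$ in Section~\ref{sec.weak} are taken from \cite{wpp-fixed,wpp}. Direct induction is the usual route to the $\cO(t^{-1})$ rate, which corresponds to $r=0$; see \cite{jaggi2013} and \cite[Theorem~3.1]{wpp-fixed}. Checking a candidate rate by a one-step convexity inequality, rather than unrolling the recursion, is also how Jiang, Li, Milzarek, and Qiu \cite[Theorem~2.1]{jiang2024} generalize Chung's lemma \cite{chung1954}, and they too reduce nonlinear recursions to linear ones. Pokutta \cite{pokutta2026} uses a forward-invariance argument with two branches to obtain $o(t^{-1})$ rates for open-loop \fw{} under a different hypothesis. The proofs below do not depend on any of these results.

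\section{Strong growth setting}\label{sec.strong}

We begin with the inequality between consecutive step-sizes.

\begin{lemma}[One-step bound]\label{lem:step}
Let $g$ satisfy A1 and A2, and let $\eta_t$ be given by \eqref{eq.step}. For integers $1\le S\le t$ and $\epsilon\in\,]0,g(S)[$, put
\[
    \ell=g(S),\qquad q=\frac{\eta_t}{\eta_{t-1}},\qquad\theta=\frac{\epsilon q}{\ell}.
\]
Then $q,\theta\in\,]0,1]$ and $1-(1-\theta)\eta_t\le q^{\ell-\epsilon}$.
\end{lemma}

\begin{proof}
The first claim follows from A2. By A1,
\begin{equation}\label{eq.increment}
    \frac{1-q}{\eta_t}=\frac1{\eta_t}-\frac1{\eta_{t-1}}=\frac{t}{g(t)}-\frac{t-1}{g(t-1)}\le\frac1{g(t)}\le\frac1\ell.
\end{equation}
Thus $\eta_t\ge\ell(1-q)$, and so
\[
    1-(1-\theta)\eta_t\le1-(\ell-\epsilon q)(1-q)=(\ell+\epsilon)q-\epsilon q^2-(\ell-1)\le q^{\ell-\epsilon}.
\]
The last step is the weighted AM--GM inequality for the numbers $q^{\ell-\epsilon},\,q^2,\,1$ with weights $1,\,\epsilon,\,\ell-1$: the weights sum to $\ell+\epsilon$, and the weighted geometric mean is $q$.
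\end{proof}

\begin{theorem}[Strong $(M,r)$-growth]\label{thm:strong}
Suppose that $(\cC,f)$ has the strong $(M,r)$-growth property with $M>0$ and $r\in[0,1[$, and that $g$ satisfies A1 and A2. Fix $S\in\N_{\ge1}$ and $\epsilon\in\,]0,g(S)[$, and set $k=\min\{g(S)-\epsilon,\frac1{1-r}\}$. Then \eqref{eq.fw} with step-sizes \eqref{eq.step} satisfies, for all $t\ge S$,
\begin{equation}\label{eq.rate_strong}
    \primaldual_t\le\max\left\{\primaldual_S\left(\frac{\eta_{t-1}}{\eta_{S-1}}\right)^{g(S)-\epsilon},\ \left(\frac{Mg(S)}{2\epsilon}\right)^{\frac1{1-r}}\eta_{t-1}^k\right\}=\cO(\eta_{t-1}^k).
\end{equation}
In particular, $g(t)=2+\log(t+1)$ gives $\primaldual_t=\cO\big((\log(t)/t)^{\frac1{1-r}}\big)$.
\end{theorem}

\begin{proof}
Write $h_t=\primaldual_t$ and let $B_t$ be the maximum in \eqref{eq.rate_strong}. Clearly $h_S\le B_S$. Assume $h_t\le B_t$ for some $t\ge S$, and take $\ell,q,\theta$ from Lemma~\ref{lem:step}. Since $k(1-r)\le1$ and $\eta_{t-1}\le1$, the second entry of the maximum gives
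\begin{equation}\label{eq.theta}
    \theta B_t^{1-r}\ge\theta\,\frac{M\ell}{2\epsilon}\,\eta_{t-1}=\frac{M\eta_t}{2}.
\end{equation}
Both $B_t$ and $\gap_t$ are at least $h_t$, so both are at most $B_t+\gap_t-h_t$. Strong growth, \eqref{eq.theta}, and $\theta\le1$ therefore yield
\[
    D_t\le\theta\eta_tB_t^{1-r}\gap_t^r\le\theta\eta_t(B_t+\gap_t-h_t)\le\theta\eta_tB_t+\eta_t(\gap_t-h_t).
\]
When we insert this into \eqref{eq.basic}, $\gap_t$ cancels, and Lemma~\ref{lem:step} gives
\[
    h_{t+1}\le(1-\eta_t)h_t+\theta\eta_tB_t\le\big(1-(1-\theta)\eta_t\big)B_t\le q^{\ell-\epsilon}B_t\le B_{t+1}.
\]
The last step holds because passing from $t$ to $t+1$ multiplies the two entries of the maximum by $q^{\ell-\epsilon}$ and by $q^k\ge q^{\ell-\epsilon}$. This proves \eqref{eq.rate_strong}.

For $g(t)=2+\log(t+1)$, take $\epsilon=1$ and $S=\lceil\exp(\frac1{1-r})\rceil$. Then $k=\frac1{1-r}$ and $\eta_{t-1}=\cO(\log(t)/t)$.
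\end{proof}

The bound in \cite[Theorem~3.2]{wpp} is the maximum in \eqref{eq.rate_strong} with $Mg(t-1)$ in place of $Mg(S)$. It is trivial for $t=S$, and for $t>S$ it follows from \eqref{eq.rate_strong} because $g(S)\le g(t-1)$.

\begin{remark}[Strong $(M,1)$-growth]\label{rem:one}
The gradient of a differentiable convex function is continuous, so $\gap\le G$ on $\cC$ for some $G>0$. Strong $(M,1)$-growth thus implies strong $(MG^{1-r},r)$-growth for every $r\in[0,1[$. By Theorem~\ref{thm:strong}, log-adaptive step-sizes then give $\primaldual_t=\cO(t^{-k})$ for every $k\in\N$.
\end{remark}

\begin{remark}[The cumulative product bound]\label{rem:product}
The factor $q$ in $\theta$ cannot be dropped. For $g\equiv2$, $S=t=1$, and $\epsilon=\frac32$,
\[
    1-\left(1-\frac\epsilon2\right)\eta_1=\frac56>\sqrt{\frac23}=\left(\frac{\eta_1}{\eta_0}\right)^{2-\epsilon}.
\]
This is also a counterexample to \eqref{eq.product}; the comparison of a sum with a logarithm in \cite[(3.2)]{wpp} goes in the wrong direction. The bound \eqref{eq.product} is correct when $a=g(S)-\epsilon\ge1$, which includes the choice $\epsilon=1$ behind the log-adaptive rates of \cite{wpp}. Indeed, with $q_i=\eta_i/\eta_{i-1}$, \eqref{eq.increment} and Bernoulli's inequality bound its $i$-th factor by $1-a\eta_i/g(i)\le1-a(1-q_i)\le q_i^a$.
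\end{remark}

\section{Weak growth setting}\label{sec.weak}

The same induction applies under weak growth. There are now two growth hypotheses, and the proof has one case for each.

\begin{theorem}[Weak $(M,r)$-growth]\label{thm:weak}
Suppose that $(\cC,f)$ has the strong $(M,0)$- and weak $(M,r)$-growth properties with $M>0$ and $r\in[0,1[$, and that $g$ satisfies A1 and A2. Fix $S\in\N_{\ge1}$ and $\epsilon\in\,]0,g(S)[$, and set $k=\min\{g(S)-\epsilon,\frac1{1-r},2\}$. Then \eqref{eq.fw} with step-sizes \eqref{eq.step} satisfies, for all $t\ge S$,
\begin{equation}\label{eq.rate_weak}
    \subopt_t\le\max\left\{\subopt_S\left(\frac{\eta_{t-1}}{\eta_{S-1}}\right)^{g(S)-\epsilon},\ \left(\left(\frac{Mg(S)}{2\epsilon}\right)^{\frac1{1-r}}+\frac M2\right)\eta_{t-1}^k\right\}=\cO(\eta_{t-1}^k).
\end{equation}
In particular, $g(t)=2+\log(t+1)$ gives $\subopt_t=\cO\big((\log(t)/t)^{\min\{\frac1{1-r},2\}}\big)$.
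\end{theorem}

\begin{proof}
Write $h_t=\subopt_t$ and $K=(\frac{Mg(S)}{2\epsilon})^{\frac1{1-r}}$, and let $B_t$ be the maximum in \eqref{eq.rate_weak}. Again $h_S\le B_S$. Assume $h_t\le B_t$ for some $t\ge S$, and take $\ell,q,\theta$ from Lemma~\ref{lem:step}. As before, $q^{\ell-\epsilon}B_t\le B_{t+1}$.
\begin{enumerate}
    \item If $h_t\ge K\eta_{t-1}^k$, then $\theta h_t^{1-r}\ge M\eta_t/2$ as in \eqref{eq.theta}, and weak growth gives $D_t\le\theta\eta_t\gap_t$. By \eqref{eq.basic} and Lemma~\ref{lem:step},
    \[
        h_{t+1}\le h_t-(1-\theta)\eta_t\gap_t\le\big(1-(1-\theta)\eta_t\big)h_t\le q^{\ell-\epsilon}B_t\le B_{t+1}.
    \]
    \item If $h_t<K\eta_{t-1}^k$, we use $1-\eta_t\le q^{\ell-\epsilon}\le q^k$, which follows from Lemma~\ref{lem:step}. By \eqref{eq.basic}, strong $(M,0)$-growth, and $k\le2$,
    \[
        h_{t+1}\le(1-\eta_t)h_t+\frac M2\eta_t^2\le q^kK\eta_{t-1}^k+\frac M2\eta_t^k=\left(K+\frac M2\right)\eta_t^k\le B_{t+1}.
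    \]
\end{enumerate}
This proves \eqref{eq.rate_weak}. For the last claim, take $\epsilon=1$ and $S=\lceil\exp(\frac1{1-r})\rceil$, so that $k=\min\{\frac1{1-r},2\}$.
\end{proof}

Replacing $Mg(S)$ by $Mg(t-1)$, as in Section~\ref{sec.strong}, gives \cite[Theorem~4.1]{wpp}. The special case in that theorem is printed with $g(t)=2+\log(t)$. With $g(0)=2$, this function also satisfies A1 and A2, and the same $\epsilon$ and $S$ give the same rate.

\section{Discussion}\label{sec.discussion}

Both convergence theorems of \cite{wpp} follow from the standard relations \eqref{eq.basic} and one AM--GM inequality. The form \eqref{eq.step} of the step-sizes enters only through \eqref{eq.increment}. The bounds \eqref{eq.rate_strong} and \eqref{eq.rate_weak} therefore hold, with any $\ell\ge1$ in place of $g(S)$, for every non-increasing sequence of step-sizes in $]0,1]$ that satisfies $1/\eta_t-1/\eta_{t-1}\le1/\ell$ for $t\ge S$. Log-adaptive step-sizes eventually satisfy this condition for every $\ell$. This explains why they match the guarantees of all the rules $\eta_t=\frac{\ell}{t+\ell}$ at once, losing only the logarithm contained in $\eta_t$ itself.

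\begin{thebibliography}{99}

\bibitem{chung1954}
Kai Lai Chung.
\newblock On a stochastic approximation method.
\newblock {\em Annals of Mathematical Statistics}, 25(3):463--483, 1954.

\bibitem{dunn1978}
Joseph~C. Dunn and S.~Harshbarger.
\newblock Conditional gradient algorithms with open loop step size rules.
\newblock {\em Journal of Mathematical Analysis and Applications}, 62(2):432--444, 1978.

\bibitem{frank1956}
Marguerite Frank and Philip Wolfe.
\newblock An algorithm for quadratic programming.
\newblock {\em Naval Research Logistics Quarterly}, 3(1--2):95--110, 1956.

\bibitem{jaggi2013}
Martin Jaggi.
\newblock Revisiting {F}rank-{W}olfe: Projection-free sparse convex optimization.
\newblock In {\em Proceedings of the International Conference on Machine Learning}, pages 427--435. PMLR, 2013.

\bibitem{jiang2024}
Li~Jiang, Xiao Li, Andre Milzarek, and Junwen Qiu.
\newblock A generalized version of {C}hung's lemma and its applications.
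\newblock {\em arXiv preprint arXiv:2406.05637}, 2024.

\bibitem{levitin1966}
Evgeny~S. Levitin and Boris~T. Polyak.
\newblock Constrained minimization methods.
\newblock {\em USSR Computational Mathematics and Mathematical Physics}, 6(5):1--50, 1966.

\bibitem{pena2023}
Javier~F. Pe\~na.
\newblock Affine invariant convergence rates of the conditional gradient method.
\newblock {\em SIAM Journal on Optimization}, 33(4):2654--2674, 2023.

\bibitem{pokutta2026}
Sebastian Pokutta.
\newblock {F}rank-{W}olfe beyond $1/t$ convergence.
\newblock {\em arXiv preprint arXiv:2604.28006}, 2026.

\bibitem{wkp}
Elias Wirth, Thomas Kerdreux, and Sebastian Pokutta.
\newblock Acceleration of {F}rank-{W}olfe algorithms with open-loop step-sizes.
\newblock In {\em Proceedings of the International Conference on Artificial Intelligence and Statistics}, pages 77--100. PMLR, 2023.

\bibitem{wpp-fixed}
Elias Wirth, Javier Pe\~na, and Sebastian Pokutta.
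\newblock Accelerated affine-invariant convergence rates of the {F}rank-{W}olfe algorithm with open-loop step-sizes.
\newblock {\em Mathematical Programming}, 2025. arXiv:2310.04096.

\bibitem{wpp}
Elias Wirth, Javier Pe\~na, and Sebastian Pokutta.
\newblock Adaptive open-loop step-sizes for accelerated convergence rates of the {F}rank-{W}olfe algorithm.
\newblock {\em arXiv preprint arXiv:2505.09886}, version of May 15, 2025.

\end{thebibliography}

\end{document}
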